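# RANDOM DAMPING SEQUENCES: THE OPTIMAL EXPONENT FOR THE BEST ITERATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a convex function $f$ be minimized by the iteration $x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t$, where the values $f(y_t)$ are bounded and an exact search on $[x_{t-1},y_t]$ would multiply the error by at most $\theta<1$. Vaserstein found the best deterministic damping sequence $\{\alpha_t\}$. Its worst-case error has order $1/t$, even for the best of the first $t$ iterates. We draw the $\alpha_t$ independently from laws depending only on $t$ and $\theta$, and assume that $y_t$ is chosen before $\alpha_t$ is revealed. The error of the best iterate is then $O((\ln^2t/t)^{1/\kappa})$, in the mean and almost surely. Here $\kappa=\kappa(\theta)<1$ is explicit, and $1/\kappa=4/3$ when $\theta=0$. No random sequence, even with dependent terms, has a larger worst-case exponent. For the mean error of the last iterate, the order $1/t$ cannot be improved.

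## 1. Iterative procedure with random damping

We work in the model of Vaserstein [8]. A function $f$ is given on a subset $X$ of a real affine space $L$. It is bounded below and convex on each interval lying in $X$. Its infimum over a set $Y$ is written $f(Y)$. Fix $0\le\theta<1$ and $F>0$, and put $\lambda=1-\theta$. The iterates are

$$x_t=(1-\alpha_t)x_{t-1}+\alpha_ty_t,\qquad 0\le\alpha_t\le1,\quad [x_{t-1},y_t]\subset X,\tag{1}$$

and the assumptions are

$$f([x_{t-1},y_t])-f(X)\le\theta\,(f(x_{t-1})-f(X)),\tag{2}$$

$$f(x_0)-f(X)\le F,\qquad f(y_t)-f(X)\le F.\tag{3}$$

A *problem* consists of $L,X,f,x_0$ and a rule giving $y_t$ as a function of $\alpha_1,\dots,\alpha_{t-1}$, such that (1)–(3) always hold. This covers the rules depending on $f$, $x_{t-1}$ and $t$ described in [8]. Put

$$d_t=(f(x_t)-f(X))/F,\qquad d_t^*=\min_{s\le t}d_s .$$

We assume that $d_t$ is a Borel function of $\alpha_1,\dots,\alpha_t$. By convexity, $0\le d_t\le1$.

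Theorem 3 of [8] provides a damping sequence $A_t$ and a decreasing sequence $D_t\sim1/(\lambda^2t)$, both depending only on $\theta$, with two properties. The choice $\alpha_t=A_t$ always gives $d_t\le D_t$. Conversely, every deterministic sequence admits a procedure with $d_t\ge D_t$ for all $t$, and hence with $d_t^*\ge D_t$. So a deterministic sequence needs order $1/\varepsilon$ steps, in the worst case, to meet a stopping test $d_t\le\varepsilon$.

A *random damping sequence* is a random element of $[0,1]^{\mathbb N}$ whose law does not depend on the problem. It can be drawn in advance, and it involves no line search and no values of $f$. To describe what such sequences achieve, define for $0<a,k<1$

$$J(a,k)=a\int_0^1\frac{(1-\lambda z)^{-k}-1}{z^{1+a}}\,dz=\sum_{n\ge1}\frac a{n-a}\,\frac{k(k+1)\cdots(k+n-1)}{n!}\,\lambda^n .$$

This function is continuous and strictly increasing in each variable, and it runs from $0$ to $\infty$ as $a$ runs from $0$ to $1$. Hence the equation $J(a(k),k)=1$ defines a continuous, strictly decreasing function $a(k)$.

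For $\theta=0$, Gauss's summation formula gives $J=1-\Gamma(1-a)\Gamma(1-k)/\Gamma(1-a-k)$, so $a(k)=1-k$. In general

$$1-\lambda k\le a(k)\le1/(1+\lambda k).\tag{4}$$

The left inequality follows from the case $\theta=0$, because $1-\lambda z\ge(1-z)^\lambda$. The right one comes from the first term of the series. Set

$$\gamma=\max_{0<k<1}(1-k)(1-a(k)),\qquad\kappa=1-\gamma .\tag{5}$$

By (4), the maximum is attained and $0<\gamma\le1/4$. Our main result, Theorem 3, shows that

$$\inf_{\text{random sequences}}\ \sup_{\text{problems}}\ \mathbb E\,d_t^*=t^{-1/\kappa+o(1)} .$$

Thus the rate of [8] is improved by a power of $t$, for every $\theta<1$ and with no further condition on $f$. The gain concerns the best iterate, which has to be recognized by a stopping test or by comparing values. Theorem 2(b) shows that there is no such gain for the last iterate.

We know of no earlier improvement of [8] for this class of problems. Under smoothness and growth assumptions, deterministic damping gives rates beyond $1/t$ for the Frank–Wolfe method [9], [10]. For gradient descent, random stepsizes give full acceleration on separable, smooth, strongly convex functions [1]. On smooth convex functions they beat every deterministic schedule [4], [5], [7]; those papers leave the best randomized exponent open. All of these results use smoothness, which is not available here.

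Several ideas below have earlier sources. Altschuler and Parrilo [1] combine a martingale with a step law that equalizes all the choices of an adversary. Scale-free random steps appear in blind search [3], where, unlike in (1), bad steps are rejected. For $\theta=0$, the identity $J(a,1-a)=1$ belongs to the classical theory of stable subordinators [2]. Restarting a random trial is a standard device; see [6].

## 2. Convergence when the law of the sequence is fixed

We begin with one particular law. Fix $0<k<1$ and put $a=a(k)$. For $0<\sigma<1$, let $P_\sigma$ be the probability measure with mass $a$ at $\sigma$, mass $(1-a)\sigma^a$ at $0$, and density $a(1-a)\sigma^as^{-1-a}$ on $\sigma<s<1$.

**Theorem 1.** *There are positive constants $\eta<1$, $c$, $C$, $K$, depending only on $\theta$ and $k$, for which the following holds. Let $0<\varepsilon\le1/2$. Put $\Phi(d)=d^{-k}$ for $d>\varepsilon$ and $\Phi(d)=K\varepsilon^{-k}$ for $d\le\varepsilon$. Then, for every problem:*

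*(a) if $d_{t-1}>\varepsilon$ and the law of $\alpha_t$ given the past is $P_\sigma$ with $\sigma\le\eta d_{t-1}$, then*
$$\mathbb E[\Phi(d_t)\mid\text{past}]\ge(1+c\sigma^a)\,\Phi(d_{t-1});$$

*(b) if $d_0>\varepsilon$, the $\alpha_t$ are independent with law $P_{\eta\varepsilon}$, and $n\ge C\varepsilon^{-a}\ln(1/\varepsilon)$, then*
$$\mathbb P(d_n^*\le\varepsilon)\ge(\varepsilon/d_0)^k/(2K).$$

*Proof:* (a) Fix the past. Write $d=d_{t-1}$, and let $G(\alpha)$ be the value of $d_t$ when $\alpha_t=\alpha$. Then $G$ is convex, $G(0)=d$, $0\le G\le1$ and $\inf G\le\theta d$. Let $\beta\in[0,1]$ be a limit point of a minimizing sequence of $G$. Convexity, together with continuity on $(0,1)$, gives

$$G(\alpha)\le d(1-\lambda\alpha/\beta)\quad(0\le\alpha<\beta),\qquad G(\alpha)\le\theta d+\alpha\quad(\alpha\ge\beta,\ 0<\alpha<1).\tag{6}$$

Choose $R>1$ with $(1-R^{-a})(1-\lambda/2)^{-k}>1$. Put $\eta=\lambda/(2R)$ and $K=8/(1-k)$. Then $\Phi$ is nonincreasing, and $\Phi(x)\ge x^{-k}$ for $x\ge\varepsilon/2$.

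Suppose first that $\beta<2\sigma$. We have $R\sigma\le\lambda d/2$, so (6) gives $G(\alpha)\le(1-\lambda/2)d$ for $\sigma\le\alpha\le R\sigma$. This interval has probability at least $1-R^{-a}$, and the assertion follows from the choice of $R$.

Now let $\beta\ge2\sigma$. The function $\psi(z)=(1-\lambda z)^{-k}-1$ is convex and vanishes at $0$. Therefore

$$a(1-a)\sigma^a\int_0^\sigma\psi(s/\beta)s^{-1-a}ds\le a\,\psi(\sigma/\beta).$$

In other words, the atom at $\sigma$ contributes at least as much as the density would if it were continued to $(0,\sigma)$. Hence

$$\mathbb E[\psi(\alpha/\beta);\alpha<\beta]\ge(1-a)(\sigma/\beta)^aJ(a,k)=(1-a)(\sigma/\beta)^a .$$

Also $\mathbb P(\alpha\ge\beta)=(1-a)((\sigma/\beta)^a-\sigma^a)$. With $U=d(1-\lambda\alpha/\beta)$, we obtain

$$\mathbb E[U^{-k};\alpha<\beta]\ge(1+(1-a)\sigma^a)\,d^{-k}.\tag{7}$$

It remains to replace $U^{-k}$ by $\Phi(U)$. Only the event $\{\alpha<\beta,\ U<\varepsilon/2\}$ needs attention. On it $\alpha$ lies in $(\beta/2,\beta)$, where $P_\sigma$ has no atom and its density varies by a factor of at most $4$. So the conditional mean of $U^{-k}$ on this event is at most $4$ times the mean of $x^{-k}$ over $(\theta d,\varepsilon/2)$. This is at most $4(\varepsilon/2)^{-k}/(1-k)\le K\varepsilon^{-k}$. Thus (7) holds with $\Phi(U)$ in place of $U^{-k}$. Finally, $\Phi(G(\alpha))\ge\Phi(U)$ for $\alpha<\beta$, by (6).

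(b) Put $b=1+c(\eta\varepsilon)^a$. By (a), the process $b^{-t}\Phi(d_t)$, stopped when $d_t\le\varepsilon$, is a submartingale. So

$$d_0^{-k}\le K\varepsilon^{-k}\,\mathbb P(d_n^*\le\varepsilon)+b^{-n}\varepsilon^{-k}.$$

For large $C$ the last term is at most $1/2\le d_0^{-k}/2$. ■

We turn to arbitrary laws. Slow problems will be built with the following branching version of the construction in [8, Section 2]. A *word* is a finite sequence $h=(\alpha_1,\dots,\alpha_t)$ in $[0,1]$, and $h\alpha$ denotes $h$ followed by $\alpha$.

**Lemma.** *Let a convex function $G_h:[0,1]\to[0,1]$ be given for every word $h$, with $G_h(\alpha)$ Borel in $(h,\alpha)$. Put $d_\emptyset=1$ and $d_{h\alpha}=G_h(\alpha)$. Suppose that $G_h(0)=d_h$ and $\inf G_h\le\theta d_h$. Then there is a problem with convex $X$ in which $d_t=d_{(\alpha_1,\dots,\alpha_t)}$.*

*Proof:* Let $L$ be the vector space with a basis consisting of $z$, $x_\emptyset$ and one vector $y_h$ for each word $h$. Let $X$ be the convex hull of this basis. Put $x_{h\alpha}=(1-\alpha)x_h+\alpha y_h$.

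Give $z$ the price $0$ and $x_h$ the price $Fd_h$. This is unambiguous, since $x_h$ determines $h$ up to final zeros. Let $f(x)$ be the infimum of the average price over all representations of $x$ as a finite convex combination of priced points. Then $f$ is convex and $f(X)=0$. It suffices to prove that $f(x_h)=Fd_h$.

This is clear for the empty word. Assume it for $h$, and take a representation of $x_{h\alpha}$ with $\alpha>0$. All coordinates are nonnegative, so no point used involves a vector $y_{h'}$ with $h'$ longer than $h$. The points involving $y_h$ therefore have the form $x_{h\alpha'}$. Comparing coordinates shows that the remaining points, if any, have barycenter $x_h$. By induction their average price is at least $FG_h(0)$. By convexity of $G_h$, the whole average price is at least $FG_h(\alpha)$. ■

**Theorem 2.** *Let $\{\alpha_t\}$ be any random damping sequence, with possibly dependent terms, and let $T\ge1$. Then:*

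*(a) for $\delta>0$ and $0<\varepsilon\le\varepsilon_0(\theta,\delta)$, there is a problem with convex $X$ such that*
$$\mathbb P(d_T^*\le\varepsilon)\le T\varepsilon^{\kappa-\delta};$$

*(b) there is a problem with convex $X$ such that $\mathbb E\,d_T\ge1/(1+\lambda T)$.*

*Proof:* (a) At each step an adversary chooses the position $\beta$ of the minimum on the interval. We bound the adversary's value function by backward induction, measuring it against a finite family of weights.

Fix an integer $H\ge2$ with $H>3/\delta$, and set

$$n=10H^2,\quad r_*=10H,\quad Q=4n,\quad p=1-\frac1H,\quad q=1+\frac1{n+1},\quad u=\varepsilon^{1/n},$$

$$\varphi(d)=u^{-\gamma n-2}(\varepsilon/d)^p,\qquad\rho=\varphi(1)u^{-r_*-5}=u^{\kappa n-20H-7}\le\varepsilon^{\kappa-3/H}.$$

Constants in this proof depend only on $\theta$ and $H$, and $u$ is assumed small in terms of them.

*Step 1. The value function.* For $0<\beta<1$ put

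$$g(d,\beta,\alpha)=\begin{cases}d(1-\lambda\alpha/\beta),&\alpha\le\beta,\\ \theta d+(1-\theta d)\dfrac{\alpha-\beta}{1-\beta},&\alpha>\beta.\end{cases}$$

This is convex in $\alpha$, with minimum $\theta d$, and nondecreasing in $d$. Moreover $g\ge\alpha-\beta$.

A *move* is a law $\pi$ for $\beta$ with density proportional to $\beta^{a-1}$ on an interval $(s',s)$, where $0<s'<s\le1$ and $0<a\le1$. For a word $h$ of length $t$, let $\mathbb E_h$ denote integration over $\alpha$ with respect to a regular conditional law of $\alpha_{t+1}$ given $h$.

Put $V_t(h,d)=1$ for $d\le\varepsilon$. For $d>\varepsilon$, put $V_T(h,d)=0$ and

$$V_t(h,d)=\Big(\inf_\pi\mathbb E_h\!\int V_{t+1}(h\alpha,g(d,\beta,\alpha))\,\pi(d\beta)-\rho\Big)^+\qquad(t<T).$$

Moves depend continuously on their parameters in total variation, so rational parameters suffice in the infimum. By induction, $V_t$ is Borel, takes values in $[0,1]$, and is nonincreasing in $d$.

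We shall prove that

$$V_0(\emptyset,1)\le\varphi(1).\tag{8}$$

To see that this suffices, start from $d_0=1$. At each step select, in a Borel way, a move within $\rho$ of the infimum. Draw $\beta$ from it using an independent random seed, and put $d_{t+1}=g(d_t,\beta,\alpha_{t+1})$. After $d_t\le\varepsilon$ occurs, or after time $T$, use $\beta=1/2$. Before then, the conditional mean of $V$ increases by at most $2\rho$ per step. Hence

$$\mathbb P(d_T^*\le\varepsilon)\le\varphi(1)+2T\rho\le3T\rho\le T\varepsilon^{\kappa-\delta}.$$

By Fubini's theorem, the same bound holds for some fixed values of the seeds. The Lemma then gives the required problem.

*Step 2. The weights.* Put $I_j=(u^{j+1},u^j]$ and $\mathcal K=\{1/Q,2/Q,\dots,p\}$. Say that $w$ has *exponent* $k$ on an interval if $d^kw(d)$ is constant there. Let $\mathcal W$ be the set of continuous functions on $(0,1]$ that equal $\varphi$ on $(0,u^{n+1}]$ and have an exponent from $\mathcal K$ on each of $I_0,\dots,I_n$.

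This set contains $\varphi$, and its cardinality is finite and independent of $u$. Every $w\in\mathcal W$ is decreasing, is at least $\varphi$, and satisfies $w(zd)\le z^{-p}w(d)$ for $0<z\le1$. Suppressing $h$, define

$$M_t(w)=\sup_{0<d\le1}\frac{V_t(d)}{w(d)},\qquad B_t=M_t(\varphi)^q+\omega\sum_{w\in\mathcal W}M_t(w)^q .$$

The constant $\omega>0$ is chosen below, with $\omega|\mathcal W|\le1$. The suprema can be taken over rational $d$, so they are Borel in $h$.

We show that $B_t\le1$ for all $t$ and $h$, which implies (8). This holds for $t=T$, because $M_T(w)\le1/\varphi(\varepsilon)\le u^2$. Assume it for $t+1$, so that $M_{t+1}(w)\le1$ for all $w$. Fix a word $h$ of length $t$, and write

$$\mathbb E=\mathbb E_h,\qquad m=\mathbb E\alpha,\qquad\Delta(w)=\mathbb E[M_{t+1}(w)^q]-M_t(w)^q .$$

*Step 3. No weight loses much.* Take $\beta$ uniform on $(1/2,1)$. We have $g\ge(1-2\alpha)d$ for $\alpha\le1/4$, and $g\ge|\alpha-\beta|d$ for all $\alpha$. Since $p<1$, it follows that $\int w(g)\,d\pi\le(1+C_0\alpha)w(d)$. Thus

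$$\frac{V_t(d)}{w(d)}\le\Big(\mathbb EM_{t+1}(w)+C_0m-\frac\rho{w(d)}\Big)^+\qquad(d>\varepsilon).\tag{9}$$

For $d\le\varepsilon$ we have $V_t=V_{t+1}$. So $M_t(w)\le\mathbb EM_{t+1}(w)+C_0m$, and Jensen's inequality gives

$$\Delta(w)\ge-C_1m\qquad(w\in\mathcal W).\tag{10}$$

*Step 4. A condition under which a weight gains.* Suppose that $m>0$. For $r\ge0$ put

$$N(r)=\mathbb E\min(\alpha/u^r,1)=m\,u^{-\nu(r)} .$$

The function $\nu$ so defined is nondecreasing and $1$-Lipschitz, and $\nu(0)=0$.

*Claim.* Let $w\in\mathcal W$, $k\in\mathcal K$, $j<n$, $r\ge0$ and $r+1\le r'\le j-1$. Suppose that $M_t(w)=\sup_{I_j}V_t/w$, that the exponents of $w$ on $I_j$ and $I_{j+1}$ are at most $k$, and that

$$\nu(r')-\nu(r)\le a(k+1/Q)\,(r'-r).\tag{11}$$

Then, for a constant $c_1>0$,

$$\Delta(w)\ge c_1N(r)M_t(w)^q .\tag{12}$$

To prove this, use the move with $a=a(k+1/(2Q))$, $s=u^r$ and $s'=u^{r'}$. Its density is $a\beta^{a-1}/Z$, where $Z=s^a-s'^a\in[s^a/2,s^a]$. Fix $d\in I_j$ and put $Y(\alpha)=\int w(g)\,d\pi/w(d)$.

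Let $\psi_u(z)$ equal $(1-\lambda z)^{-k}-1$ when $1-\lambda z\ge u$, and $(1-\lambda z)^{-p}-1$ otherwise. For $\beta>\alpha$ we have $w(g)/w(d)\le1+\psi_u(\alpha/\beta)$. Also $0\le\psi_u(z)\le(1-z)^{-p}-1$. By dominated convergence,

$$J_u:=a\int_0^1\psi_u(z)z^{-1-a}dz\longrightarrow J(a,k)<1\qquad(u\to0).$$

First let $\alpha\ge s'$, and put $b=\min(\alpha,s)$. Since $r'\le j-1$, we have $w(s')\le u^{1/Q}w(d)$. For $\beta<\alpha$ we have $w(g)\le w(s')\max\big(1,(s'/(\alpha-\beta))^p\big)$. Therefore

$$\frac a{w(d)}\int_{s'}^bw(g)\beta^{a-1}d\beta\le u^{1/Q}\Big(b^a+\frac{s'^a}{1-p}\Big)\le Cu^{1/Q}b^a .$$

On the range $\beta>\alpha$, substitute $z=\alpha/\beta$. Altogether,

$$Z(Y-1)\le b^aJ_u-(b^a-s'^a)+Cu^{1/Q}b^a\le-c\,b^a+s'^a .$$

For $\alpha<s'$, the same substitution gives

$$Z(Y-1)\le a\alpha^a\int_0^{\alpha/s'}\psi_u(z)z^{-1-a}dz\le Cs'^a\,\alpha/s' .$$

In the first case $b^a\ge s^a\,b/s$, and in the second $s^a\alpha/s\le s'^a\alpha/s'$. So for every $\alpha$,

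$$Y\le\bar Y:=1-c\min(\alpha/s,1)+e(\alpha),\qquad e(\alpha)=C(s'/s)^a\min(\alpha/s',1)\le Cu^a .$$

The function $\bar Y$ does not depend on $d$. Hence $M_t(w)\le\mathbb E[M_{t+1}(w)\bar Y]$.

The exponent conjugate to $q$ is $n+2$. Where $\bar Y\le1$, we have $\bar Y^{n+2}\le\bar Y$. Elsewhere $c\min(\alpha/s,1)\le e(\alpha)$ and $\bar Y^{n+2}\le1+2(n+2)e(\alpha)$. Consequently

$$\mathbb E\bar Y^{n+2}\le1-cN(r)+C'(s'/s)^aN(r').$$

By (11), $(s'/s)^aN(r')\le u^{\xi}N(r)$, where $\xi=a-a(k+1/Q)>0$. Thus $\mathbb E\bar Y^{n+2}\le1-cN(r)/2$, and Hölder's inequality gives

$$M_t(w)^q\le(1-cN(r)/2)^{q-1}\,\mathbb E[M_{t+1}(w)^q].$$

This proves (12). The constants are uniform because $\mathcal K$ is finite.

We now fix $\omega$ so that $\omega|\mathcal W|\le\min(1,c_1/(4C_1))$.

*Step 5. Some weight gains enough.* Suppose that $B_t>1$. We shall show that

$$\mathbb EB_{t+1}-B_t=\Delta(\varphi)+\omega\sum_w\Delta(w)\ge0,\tag{13}$$

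which contradicts $B_{t+1}\le1$.

Since $B_t\le2M_t(\varphi)^q$, we have $M_t(\varphi)>1/2>1/\varphi(\varepsilon)$. So $M_t(\varphi)=\sup_{I_i}V_t/\varphi$ for some $i<n$. By (10) and the choice of $\omega$, inequality (13) holds whenever $\Delta(\varphi)\ge c_1m/4$.

*Case 1: $m\le u^{i-r_*-3}$.* On $I_i$ we have $\rho/\varphi\ge u^{i-r_*-4}\ge m/u$. Then (9) gives $\mathbb EM_{t+1}(\varphi)\ge M_t(\varphi)+m/(2u)$. By Jensen's inequality $\Delta(\varphi)\ge m/(4u)$, which is enough.

In the remaining cases $m>u^{i-r_*-3}$. Since $N\le1$, this implies

$$0\le\nu(r)<i-r_*-3\quad\text{for all }r.\tag{14}$$

*Case 2: $\nu(r_*)\le5$.* By (4), $a(p+1/Q)\,r_*\ge r_*/(2H)=5$. The Claim applies with $w=\varphi$, $k=p$, $j=i$, $r=0$ and $r'=r_*$. It gives $\Delta(\varphi)\ge c_1m/4$.

*Case 3: $\nu(r_*)>5$.* We assign a range of step sizes to each $I_j$ with $i\le j\le n$. The function $r-\nu(r)$ is continuous, nondecreasing and unbounded. Put $r_i=r_*$, and choose $r_{i+1},\dots,r_{n+1}$ so that

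$$r_{j+1}-\nu(r_{j+1})=r_j-\nu(r_j)+1 .$$

With $\ell_j=r_{j+1}-r_j$, this says that $\nu(r_{j+1})-\nu(r_j)=\ell_j-1$. By (14), $r_j\le j-3$. In particular $1\le\ell_j\le n$.

Let $k_j$ be the largest $k\in\mathcal K$ such that $1-1/\ell_j\le a(k+1/Q)$. It exists because $a(2/Q)\ge1-2/Q\ge1-1/n$. Thus (11) holds for $k_j$, $r_j$, $r_{j+1}$.

If $k_j<p$, then $k'=k_j+2/Q<1$ satisfies $a(k')<1-1/\ell_j$. Now (4) gives $1-k'\le a(k')\le\ell_j-1$, and (5) gives $(1-k')/\ell_j\le\gamma$. So, whether or not $k_j<p$,

$$p-k_j\le\min(\ell_j-1,\ \gamma\ell_j)+2/Q .$$

Put $S_j=\sum_{i\le l<j}(p-k_l)$. Summing the last inequality, and using $\nu(r_*)>5$, we get

$$S_j\le\nu(r_j)-4,\qquad S_n\le\gamma n+1 .\tag{15}$$

Let $v$ be the continuous function that equals $\varphi$ on $[u^i,1]$, has exponent $k_j$ on $I_j$ for $i\le j\le n$, and has exponent $p$ on $(0,u^{n+1}]$. The ratio $v/\varphi$ is nondecreasing and equals $u^{S_j}$ at $u^j$. We compare $V_t/v$ on three sets:

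- on $I_i$ its supremum is at least $M_t(\varphi)>1/2$;
- on $[u^i,1]$ it is at most $M_t(\varphi)$;
- on $(0,\varepsilon]$ it is at most $1/v(\varepsilon)=u^{\gamma n+2-S_n}\le u$, by (15).

Hence $\sup V_t/v=\sup_{I_j}V_t/v>1/2$ for some $j$ with $i\le j<n$.

Put $S=S_{j+2}$ and $w=\max(\varphi,u^{-S}v)$. This function equals $u^{-S}v$ on $[u^{j+2},1]$ and $\varphi$ on $(0,u^{j+2}]$. Therefore $w\in\mathcal W$ and

$$M_t(w)=\sup_{I_j}V_t/w\ge u^S/2 .$$

Choose $l\in\{j,j+1\}$ with the larger value of $k_l$. Since $r_{l+1}\le j-1$, the Claim applies with $k_l$, $r_l$, $r_{l+1}$. We have $S\le n+1$, so (15) gives

$$qS\le S+1\le S_j+3\le\nu(r_j)-1 .$$

As $\nu(r_l)\ge\nu(r_j)$, we conclude that

$$\Delta(w)\ge\tfrac14c_1m\,u^{qS-\nu(r_j)}\ge\frac{c_1m}{4u}.$$

By (10), the expression in (13) is at least $\omega c_1m/(4u)-2C_1m$, which is positive for small $u$. This completes the induction and proves (a).

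(b) For $0\le s\le T$, apply the Lemma with $G_h(\alpha)=d_h(1-\lambda\alpha)$ at every step except step $s$. At step $s$ (if $s\ge1$), take $G_h(0)=d_h$ and $G_h(\alpha)=\alpha$ for $\alpha>0$. The final errors of these $T+1$ problems satisfy

$$d_T^{(0)}+\lambda\sum_{s=1}^Td_T^{(s)}\ge\prod_{i=1}^T(1-\lambda\alpha_i)+\sum_{s=1}^T\lambda\alpha_s\prod_{i=s+1}^T(1-\lambda\alpha_i)=1 .$$

So one of them has mean at least $1/(1+\lambda T)$. ■

**Remark.** The problems in Theorem 2 are infinite-dimensional. They may depend on $T$, on $\varepsilon$ and on the law of the sequence, but not on its realization.

## 3. The best rate for random damping

By Theorem 1(b), a short random run has a chance of success that grows as its starting error decreases. We therefore precede each run by the sequence $A_t$, and repeat. The maximum in (5) balances the length of a run against the number of repetitions.

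**Theorem 3.** *Fix $0\le\theta<1$, and define $\kappa$ by (5). Then:*

*(a) there are a constant $C$ and a random damping sequence with independent terms, both depending only on $\theta$, such that for every problem*
$$\mathbb E\,d_t^*\le C\,(\ln^2t/t)^{1/\kappa}\qquad(t\ge2),$$
*and almost surely $d_t^*\le C(\ln^2t/t)^{1/\kappa}$ for all sufficiently large $t$;*

*(b) for $\delta>0$ and $t\ge t_0(\theta,\delta)$, every random damping sequence admits a problem with convex $X$ such that*
$$\mathbb P\big(d_t^*>t^{-1/\kappa-\delta}\big)\ge1/2;$$

*(c) $1/\kappa=4/3$ when $\theta=0$, and in general*
$$1<\frac{6-2\theta}{5-\theta}\le\frac1\kappa\le\frac4{3+\theta}.$$

*Proof:* (a) Let $k$ attain the maximum in (5), and put $a=a(k)$. Then $\kappa=a+k(1-a)$.

For $\varepsilon=2^{-j}$, $j\ge1$, a *trial* has two parts. The first consists of the factors $A_1,\dots,A_{\lceil\varepsilon^{-a}\rceil}$. The second consists of $\lceil C\varepsilon^{-a}\ln(1/\varepsilon)\rceil$ independent factors with law $P_{\eta\varepsilon}$, where $C$ and $\eta$ are as in Theorem 1.

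Since $d_t\le1$ always, the procedure that remains after any given past is again a problem. By [8, Theorem 3], the error after the first part is $O(\varepsilon^a)$. Either it is already at most $\varepsilon$, or Theorem 1(b) applies. So, whatever the past, the trial reaches an error at most $\varepsilon$ with probability at least $c\,\varepsilon^{k(1-a)}$.

Let stage $j$ consist of $\lceil j\varepsilon^{-k(1-a)}/c\rceil$ such trials, and run the stages $j=1,2,\dots$ in order. Stage $j$ fails to reach the error $2^{-j}$ with probability at most $e^{-j}$. The first $j$ stages take at most $C'j^22^{\kappa j}$ steps.

For large $t$, take the largest $j$ with $C'j^22^{\kappa j}\le t$. Then

$$2^{-j}=O\big((\ln^2t/t)^{1/\kappa}\big),\qquad\mathbb E\,d_t^*\le2^{-j}+e^{-j}.$$

Small values of $t$ are covered by enlarging $C$. By the Borel–Cantelli lemma, almost surely only finitely many stages fail, which gives the second assertion.

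(b) Choose $\delta'>0$ with $(\kappa-\delta')(1/\kappa+\delta)>1$. Apply Theorem 2(a) with $\delta'$, $T=t$ and $\varepsilon=t^{-1/\kappa-\delta}$. The bound $t\varepsilon^{\kappa-\delta'}$ tends to $0$.

(c) For $\theta=0$ we have $\gamma=\max k(1-k)=1/4$. In general, the left inequality in (4) gives $\gamma\le\lambda/4$. The right one, at $k=1/2$, gives $\gamma\ge\lambda/(4+2\lambda)$. ■

**Remark.** When the total number $T$ of steps is known, the last $\lfloor T/2\rfloor$ factors can be replaced by $A_1,A_2,\dots$. The bound for $\mathbb E\,d_T^*$ keeps its order, and in addition $d_T\le D_{\lfloor T/2\rfloor}$ with certainty.

Finally, we measure what is lost by fixing the law in advance. A *feedback rule* draws $\alpha_t$ from a law that may depend on the earlier factors and on $d_0,\dots,d_{t-1}$, but on nothing else about the problem.

**Theorem 4.** *Let $k$ be the solution of $a(k)=k$, and let $\tau$ be the first $t$ with $d_t\le\varepsilon$. As $\varepsilon\to0$, the infimum over feedback rules of the supremum over problems of $\mathbb E\tau$ has exact order $\varepsilon^{-k}$.*

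*Proof:* The solution exists and is unique by (4) and monotonicity. Draw $\alpha_t$ from $P_{\eta d_{t-1}}$. By Theorem 1(a), before time $\tau$ the conditional mean of $\Phi(d_t)$ increases by at least $c\eta^k$ per step. Since $0\le\Phi\le K\varepsilon^{-k}$, we get $\mathbb E\tau=O(\varepsilon^{-k})$.

Conversely, take any feedback rule. Put $d_0=1$ and $d_t=g(d_{t-1},\beta_t,\alpha_t)$, where the $\beta_t$ are independent with density $k\beta^{k-1}$ on $(0,1)$. For every $\alpha$,

$$\int_0^1g^{-k}\,k\beta^{k-1}d\beta\le d^{-k}\big(1-\alpha^k+\alpha^kJ(k,k)\big)+k\int_0^\alpha(\alpha-\beta)^{-k}\beta^{k-1}d\beta\le d^{-k}+\frac{\pi k}{\sin\pi k}.$$

Stopping at $\min(\tau,T)$ gives $\mathbb P(\tau\le T)\le\varepsilon^k(1+CT)$. This is at most $1/2$ for some $T$ of order $\varepsilon^{-k}$. Fix the $\beta_t$ by Fubini's theorem and apply the Lemma. ■

**Example.** Let $\theta=0$. In the worst case, reaching the error $\varepsilon$ takes order $\varepsilon^{-1}$ steps with the best deterministic sequence. On average it takes $\varepsilon^{-3/4+o(1)}$ steps with the best random sequence (repeat the trial for this $\varepsilon$), and order $\varepsilon^{-1/2}$ steps with the best feedback rule.
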